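# Transferability of Convolutional Learning on Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a simplicial complex convolutional neural network (SCCNN) with fixed frequency responses computes the same operator on two fine triangulations of a manifold. Every shape-regular, quasi-uniform sequence of triangulations, with arbitrary weights of the natural size, is shown to have a subsequence along which all such networks converge. The limit is governed by the distribution of the effective directions of the simplices. Linear filters transfer if and only if the second moments of this distribution agree, whereas SCCNNs transfer if and only if the whole distributions agree. When only the second moments agree, a single network with fixed auxiliary inputs can approximate two arbitrary operators on the two sequences. We then give a gated architecture that is universal and transfers whenever linear filters do. Lastly, on acute lattices with cotangent weights, we show that a mesh-independent SCCNN of any depth and width acts linearly on harmonic flows.

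## 1. Introduction

Flows and fluxes are recorded on the edges and faces of a simplicial complex (SC). In many applications the SC is a mesh chosen by the user. An ocean current, for example, does not change when the sea is triangulated differently. A model trained on one fine mesh should therefore remain valid on another.

Yang & Isufi (2023) introduced the SCCNN, which filters separately through faces and cofaces and couples simplices of different orders. They proved permutation and orientation equivariance, and stability to perturbations of the weights of a fixed SC. A change of triangulation lies outside that analysis.

For graph neural networks (GNNs), such changes are handled by a two-step argument. The filters converge to operators on functions, and an elementwise activation commutes with sampling at nodes (Levie et al., 2021). The second step fails on edges. An edge records one component of a flow, so the effect of an activation depends on the direction of the edge. It has been unclear whether this dependence averages out, and what the limit of a simplicial network is. We answer both questions.

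1) *Continuum limit:* we prove a compactness theorem for SCCNNs in every dimension and order, without assuming that the Hodge Laplacians are consistent. The limit is an explicit network determined by a family of measures, which we call the mesh law (Theorem 4.2).

2) *Transferability analysis:* we give necessary and sufficient conditions for transfer (Theorem 5.1). If two mesh laws differ, accuracy on one sequence implies nothing about the other, even when all linear filters transfer (Theorem 5.2).

3) *Gated SCCNNs:* we replace the activation on higher-order simplices by two equivariant operations. The resulting networks are universal and transfer whenever linear filters do (Theorem 6.1).

4) *Rigidity on lattices:* we show that the obstruction applies to each individual network that is nonlinear on harmonic flows (Theorem 7.1).

## 2. Background

**Meshes.** Let $\mathcal M\subset\mathbb R^q$ be a compact connected smooth manifold without boundary, of dimension $K\ge1$. A mesh of size $h$ is a finite SC $\mathcal S$ with a homeomorphism $\pi:|\mathcal S|\to\mathcal M$. Here $|\mathcal S|$ has the path metric in which each simplex is regular with side $h$. We identify a simplex $s$ with its image and write $p_s$ for the image of its barycenter. Each simplex has a mass $m_s$ and a unit $a_s$.

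**Assumption 2.1.** In a mesh sequence, $h=h_n\to0$. For some fixed $\kappa$, every $\pi_n$ is $\kappa$-bi-Lipschitz, and $m_s/h^K$ and $a_s/h^k$ lie in $[1/\kappa,\kappa]$ for every $k$-simplex. Nodes have $a_s=1$, and their masses sum to $\operatorname{vol}\mathcal M$.

The last condition only fixes a common factor in the masses. We often omit the index $n$.

**Hodge Laplacians.** Signals $\mathbf x=(\mathbf x_0,\dots,\mathbf x_K)$ carry the inner product $\langle\mathbf x,\mathbf y\rangle=\sum_sm_sx_sy_s$. With incidence matrices $\mathbf B_k$, put
$$[\mathbf d\mathbf x]_t=a_t^{-1}\sum_s[\mathbf B_{k+1}]_{st}\,a_sx_s$$
for each $(k+1)$-simplex $t$. Let $\boldsymbol\delta$ be the adjoint of $\mathbf d$, and let $\mathbf L=\mathbf d\boldsymbol\delta+\boldsymbol\delta\mathbf d$. The gradient, curl and harmonic spaces are $\operatorname{im}\mathbf d$, $\operatorname{im}\boldsymbol\delta$ and $\ker\mathbf L$.

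The choice $m_s=h^K$, $a_s=h^k$ gives the unweighted Hodge Laplacians divided by $h^2$. The choice $a_s=|s|$, $m_s=|s||{\star s}|$, with $\star s$ the circumcentric dual cell, gives discrete exterior calculus (DEC).

**Sampling and Interpolation.** Let $\mathcal F=\bigoplus_k\mathcal F_k$ be the square-integrable differential forms, with Riemannian inner product $(\cdot,\cdot)$. The domain of $d$ consists of the forms $\omega$ with $d\omega\in\mathcal F$. A smooth form is sampled by $[R\omega]_s=a_s^{-1}\int_s\omega$. Signals are interpolated by the Whitney map $W$, recalled in Appendix A. These maps satisfy
$$\mathbf dR=Rd,\qquad dW=W\mathbf d,\qquad RW=I .$$
We write $\mathbf x_n\rightharpoonup\omega$ if $\|\mathbf x_n\|$ is bounded and $W\mathbf x_n$ converges weakly to $\omega$. A sequence has *finite energy* if $\|\mathbf x_n\|+\|\mathbf d\mathbf x_n\|+\|\boldsymbol\delta\mathbf x_n\|$ is bounded.

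## 3. SCCNNs on Meshes

As in the theory of GNN transfer, the frequency responses are held fixed while the mesh varies. A *filter* has the form
$$[\mathbf H\mathbf x]_k=g_{k,\mathrm d}(\mathbf L)\,\mathbf d\mathbf x_{k-1}+(c_k\mathbf I+\mathbf H_k)\,\mathbf x_k+g_{k,\mathrm u}(\mathbf L)\,\boldsymbol\delta\mathbf x_{k+1},\tag{1}$$
with the following ingredients.

1) $\mathbf H_k$ has gradient response $g_{k,\mathrm G}$, curl response $g_{k,\mathrm C}$ and harmonic response $g_{k,\mathrm G}(0)=g_{k,\mathrm C}(0)$.

2) The four responses are continuous on $[0,\infty)$. The functions $g_{k,\mathrm G}$, $g_{k,\mathrm C}$, $\sqrt\lambda\,g_{k,\mathrm d}$ and $\sqrt\lambda\,g_{k,\mathrm u}$ tend to zero as $\lambda\to\infty$.

3) The constants $c_k$ are skip connections. The filter is *low-pass* if they all vanish.

On any one mesh, polynomial interpolation turns (1) into the linear part of a layer of Yang & Isufi (2023). An *SCCNN* with smooth input $\omega$ computes
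$$\mathbf x^0=\mathbf H^0R\omega,\qquad \mathbf x^l=\sigma(\mathbf H^l\mathbf x^{l-1})\quad(1\le l\le L),\qquad \mathbf y=\mathbf H^{L+1}\mathbf x^L .\tag{2}$$
Signals may have several features, in which case $\mathbf H^l$ is a matrix of filters. The filters in $\mathbf H^0$ and $\mathbf H^{L+1}$ are low-pass. The elementwise activation $\sigma$ is Lipschitz and may depend on the layer, feature and order. It is odd on orders $k\ge1$, as orientation equivariance requires. The network is *linear* if $\sigma$ is the identity.

### 3.1 Related Works

**NNs on SCs.** Convolutional and message passing models include those of Ebli et al. (2020), Roddenberry et al. (2021) and Bodnar et al. (2021). Bastian et al. (2026) make transfer across discretizations a design requirement for topological neural operators, and motivate it by the consistency of the DEC operators. Our results show that this consistency alone does not give transfer.

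**Transferability.** Levie et al. (2021) treat spectral GNNs. Battiloro et al. (2024) and Tandon et al. (2026) treat bundle-valued signals stored at nodes, with an activation that acts on each fiber in a chosen basis. There the continuum network is specified in advance. Here its activation and its state space depend on the meshes and have to be identified.

**Discrete Hodge Theory and Homogenization.** Convergence of consistent linear schemes is due to Dodziuk & Patodi (1976) and Arnold et al. (2006), and for DEC on well-centered meshes to Guzmán & Potu (2025). Compactness without consistency is the subject of H-convergence (Murat & Tartar, 1997; Hoppe et al., 2017; Waurick, 2018). Dario (2018) homogenizes forms with random coefficients. The linear part of Theorem 4.2 is a simplicial counterpart of this theory.

**Borrowed Techniques.** We adapt smoothed projections (Christiansen, 2007; Arnold et al., 2006), the Hodge-theoretic proof of the div–curl lemma (Robbin et al., 1987), and the decomposition argument of Fonseca et al. (1998). The mesh law is a Young measure of correctors, akin to a varifold (Allard, 1972), and our notion of convergence resembles two-scale convergence (Allaire, 1992). That nonlinear terms retain lattice anisotropy is familiar from lattice gases (Frisch et al., 1986). Gates are standard in steerable networks (Weiler et al., 2018), and our approximation proofs use the encoder–decoder reduction of Kovachki et al. (2023).

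## 4. Continuum Limit

We first define the limiting network, and then show that it describes every mesh sequence.

**Definition 4.1 (Mesh Law).** A mesh law is a tuple $\mu=(\mu_0,\dots,\mu_K)$. Each $\mu_k=dp\,\mu_{k,p}(d\xi)$ is a finite measure on pairs $(p,\xi)$, where $\xi\ne0$ is a $k$-vector tangent to $\mathcal M$ at $p$. The measure $\mu_0$ is carried by $\xi=1$, and the others are invariant under $\xi\mapsto-\xi$. The second moments
$$A_k(p)=\int\xi\otimes\xi\;\mu_{k,p}(d\xi)$$
are bounded and uniformly positive definite. We write $A=(A_0,\dots,A_K)$.

**The Limiting Network.** Let $\mathcal Z_0=L^2(\mu_0)$. For $k\ge1$, let $\mathcal Z_k$ consist of the functions in $L^2(\mu_k)$ that are odd in $\xi$. Put $\mathcal Z=\bigoplus_k\mathcal Z_k$.

A form $\omega$ is identified with the function $(p,\xi)\mapsto\omega_p(\xi)$. Thus $\mathcal F$ is a closed subspace of $\mathcal Z$, with $\langle\omega,\eta\rangle_\mu=(A\omega,\eta)$, and $\mathcal F_0=\mathcal Z_0$. Let $P$ be the orthogonal projection onto $\mathcal F$. Let $\delta$ be the adjoint of $d$ in this inner product, and let $\Delta=d\delta+\delta d$.

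A low-pass filter acts on $X\in\mathcal Z$ by applying (1) to $PX$, with $d,\delta,\Delta$ in place of $\mathbf d,\boldsymbol\delta,\mathbf L$. Skip connections act on $X$ itself. Define
$$X^0=H^0\omega,\qquad X^l=\sigma\circ(H^lX^{l-1}),\qquad \Phi_\mu(\omega)=H^{L+1}X^L\in\mathcal F .$$

**Convergence of Signals.** A *test function* is a continuous function $\Psi(p,\xi)$ of at most linear growth in $\xi$ that is odd on orders $k\ge1$. Smooth forms are examples. Suppose each $k$-simplex is assigned a $k$-vector $\xi_s$ at $p_s$, and put $\Psi^{[n]}=(\Psi(p_s,\xi_s))_s$. We write $\mathbf x_n\to X\in\mathcal Z$ if
$$\|\mathbf x_n-\Psi^{[n]}\|\longrightarrow\|X-\Psi\|_\mu\qquad\text{for every test function }\Psi .$$

**Theorem 4.2 (Continuum Limit).** *Every mesh sequence has a subsequence for which there are a mesh law $\mu$ and $k$-vectors $\xi_s$ with the following properties.*

*i) $\Psi^{[n]}\to\Psi$ for every test function.*

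*ii) For $\omega\in\mathcal F$, $\mathbf x_n\to\omega$ implies $\mathbf x_n\rightharpoonup\omega$. The converse holds for sequences of finite energy.*

*iii) $\Delta$ has compact resolvent, and in each order the eigenvalues of $\mathbf L$ converge to those of $\Delta$. If $\mathbf x_n$ is bounded and $\langle\mathbf x_n,\varphi^{[n]}\rangle\to\langle X,\varphi\rangle_\mu$ for all smooth forms $\varphi$, then $\mathbf H\mathbf x_n\to HX$ for every low-pass filter.*

*iv) For every SCCNN and every smooth input, $\mathbf x^l\to X^l$ at each layer, and $\mathbf y\to\Phi_\mu(\omega)$.*

The proof is in Appendix B. When these conclusions hold for the whole sequence, we say that it *converges to* $\mu$.

The vector $\xi_s$ is the direction and size of $s$ as experienced by low-frequency signals. It can differ from the geometric one. By i), $\mu$ is the limiting distribution of $(p_s,\pm\xi_s)$, weighted by mass.

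An activation followed by a low-pass filter acts on $k$-forms through
$$[P\sigma(\omega)]_p=A_k(p)^{-1}\int\sigma(\omega_p(\xi))\,\xi\;\mu_{k,p}(d\xi).\tag{3}$$
The remainder lies in $\mathcal Z\ominus\mathcal F$. This space is a fourth summand in the Hodge decomposition, and it holds the energy that the activation spills to unbounded frequencies. It is zero on nodes, which is why it does not appear for GNNs.

## 5. Transferability Analysis

Let two mesh sequences converge to $\mu$ and $\mu'$. A network *transfers* between them if, for every smooth input, the difference of its interpolated outputs tends weakly to zero. By Theorem 4.2, this means $\Phi_\mu=\Phi_{\mu'}$. Since the comparison is weak, a failure cannot be removed by averaging the outputs over small regions.

**Theorem 5.1 (Transfer Criterion).**

*i) All linear networks transfer if and only if $A=A'$. In that case, so does every SCCNN whose activations are nonlinear only on nodes.*

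*ii) All SCCNNs transfer if and only if $\mu=\mu'$. If $\mu\ne\mu'$, some one-layer $\tanh$ network fails to transfer.*

The proof is in Appendix C.2. The mesh law is therefore a complete invariant: it determines the limits of all SCCNNs, and these limits determine it.

One might hope that networks transfer approximately when $A=A'$, or that a network transfers once it has learned an intrinsic operator. Neither holds in general.

**Theorem 5.2 (All or Nothing).** *Suppose $A=A'$ and $\mu\ne\mu'$. Let $G,G':\mathcal F\to\mathcal F$ be any continuous operators, let $\mathcal K\subset\mathcal F$ be compact, and let $\epsilon>0$. There are one $\tanh$ SCCNN and one finite list $\psi$ of smooth auxiliary inputs such that*
$$\sup_{\omega\in\mathcal K}\|\Phi_\mu(\omega,\psi)-G(\omega)\|<\epsilon\qquad\text{and}\qquad\sup_{\omega\in\mathcal K}\|\Phi_{\mu'}(\omega,\psi)-G'(\omega)\|<\epsilon .$$

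The proof is in Appendix C.3. The auxiliary inputs are positional encodings, shared by both sequences and independent of $\omega$. The theorem shows that validation at every resolution of one mesh family gives, by itself, no guarantee for another family.

## 6. Gated SCCNNs

The dependence on $\mu$ arises because activations move signals out of $\mathcal F$. We now give two nonlinear operations that keep them there. For a node signal $\mathbf g$ and $k$-simplicial signals $\mathbf x,\mathbf y$, define
$$[\operatorname{gate}(\mathbf g,\mathbf x)]_s=\frac{x_s}{k+1}\sum_{v\in s}\tanh g_v ,$$
$$\operatorname{pair}(\mathbf x,\mathbf y)=\tanh\big(e^{-t\mathbf L_0}\mathbf e(\mathbf x,\mathbf y)\big),\qquad [\mathbf e(\mathbf x,\mathbf y)]_v=\sum_{s\ni v}\frac{m_sx_sy_s}{(k+1)m_v},$$
where $t>0$ is fixed. Both operations commute with relabeling and reorienting simplices. A *gated SCCNN* starts from $\mathbf H^0R\omega$ and applies finitely many filters, gates, pairings and Lipschitz activations on nodes.

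**Theorem 6.1 (Transfer and Universality).**

*i) On a convergent mesh sequence, every gated SCCNN converges to an operator on forms that depends only on $A$. Hence all gated SCCNNs transfer if and only if all linear networks do.*

*ii) For each such $A$, these operators approximate every continuous map $\mathcal F\to\mathcal F$ uniformly on compact sets, given finitely many smooth auxiliary inputs.*

The proof is in Appendix D. The condition in i) cannot be weakened for any class that contains the linear networks.

## 7. Acute Lattices

We now compute the limits on the flat torus $\mathbb R^2/\mathbb Z^2$, embedded isometrically in $\mathbb R^4$.

Let $T$ be a positively oriented acute triangle with edge vectors $e_1+e_2+e_3=0$. Write $\tau_j=e_j/|e_j|$, and let $\beta_j$ be the angle opposite $e_j$. Round the entries of $n[e_1\ e_2]^{-1}$ to integers and invert the result. Its columns generate a lattice containing $\mathbb Z^2$. This lattice triangulates the torus by near-copies of $\pm T/n$, which we give the DEC weights.

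**Theorem 7.1 (Rigidity).**

*i) These meshes converge to a law with $A=I$. The measure $\mu_{1,p}$ puts mass $w_j/2$ at each of $\pm\tau_j$, where $w_j=|e_j|^2\cot\beta_j/(2|T|)$.*

*ii) Fix an SCCNN of any depth and width with inputs and outputs on edges. Let $\phi_T$ be its limit restricted to harmonic flows. If $\phi_T$ is the same for all acute $T$, then it is linear.*

*iii) If the activations are real analytic and $\phi_T$ is nonlinear for one $T$, then $\phi_T\ne\phi_{T'}$ for almost every pair $(T,T')$.*

The proof is in Appendix E. By i), Theorem 5.2 applies to any two of these lattices whose sets of edge directions differ.

For example, on an equilateral lattice (3) becomes $\frac23\sum_j\tanh(\omega(\tau_j))\,\tau_j$. For a strong flow along an edge its magnitude tends to $4/3$. After the mesh is rotated by $30^\circ$, it tends to $2/\sqrt3$. This gap of about 15% survives refinement. In contrast, one pairing and one gate compute $\tanh(\tanh|\omega|^2)\,\omega$ on harmonic flows for every $T$.

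**Remark 7.2 (Other Filters).** The obstruction also holds for polynomial filters of fixed order, at finite resolution. Take the lattice generated by $(\frac1a,0)$ and $(\frac1{2a},\frac1{2b})$, with integers $a>b\ge3$, and put $r=a/\sqrt{a^2+b^2}$. The sample of $t\,dy$ equals $rt$ on upward edges and zero on horizontal ones.

Every signal with this pattern is harmonic, and odd activations preserve the pattern. The output is therefore exactly the sample of $r^{-1}F(rt)\,dy$, where $F$ is the ordinary network formed by the harmonic responses and activations. The possible $r$ are dense in $(1/\sqrt2,1)$, so independence of $r$ forces the continuous odd function $F$ to be linear.

## 8. Conclusion

We identified the continuum limits of SCCNNs and characterized transfer between triangulations. Linear filters depend on the second moment of the mesh law, while elementwise activations depend on all of it. Gates and pairings remove the extra dependence and retain universality. The convergence results are qualitative, and they assume quasi-uniform meshes and fixed frequency responses. Rates, and general limits for filters whose responses vary at the mesh scale, are not addressed here.

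# Supplementary Material

The appendices follow the order of the main text. Constants $C$ do not depend on $n$, and $n$ is taken large. The $\ell^r$ norms of signals are weighted by the masses. A function $f$ on $\mathcal M$ acts on signals by multiplication with $f(p_s)$.

## A. Background

### A.1 Interpolation and Projection

By Assumption 2.1 and volume comparison, a ball of radius $Ch$ meets boundedly many simplices.

Let $b_v$ be the barycentric coordinate of a node $v$. The functions $(b_v-\frac1{2K+2})_+$ are $C/h$-Lipschitz and have sum at least $\frac1{2K+2}$. Each is supported at distance at least $h/C$ from the complement of the open star of $v$. Mollifying and normalizing them gives a smooth partition of unity $\chi_v$, subordinate to the open stars, with $|d\chi_v|\le C/h$. For $s=[v_0,\dots,v_k]$, put
$$\chi_s=k!\sum_i(-1)^i\chi_{v_i}\,d\chi_{v_0}\wedge\cdots\widehat{d\chi_{v_i}}\cdots\wedge d\chi_{v_k},\qquad W\mathbf x=\sum_sa_sx_s\chi_s .$$

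The identity $dW=W\mathbf d$ follows from $\sum_v\chi_v=1$ (Whitney, 1957, §IV.27). The form $\chi_s$ vanishes on every other $k$-simplex, and $\int_s\chi_s=1$ by Stokes' theorem and induction on $k$. Hence $RW=I$. Moreover, $|a_s\chi_s|\le C$.

We use the following observation twice. It holds because $f_0\,df_1\wedge\dots\wedge df_k=f_0\,d(f_1\,df_2\wedge\dots\wedge df_k)$.

**(G)** *A linear space of smooth forms that contains $1$, and is closed under $d$ and under multiplication by smooth functions, contains all smooth forms.*

**Lemma A.1.** *There are linear maps $\Pi$ from integrable forms to signals with the following properties.*

*a) $W$ and $\Pi$ are bounded between $\ell^r$ and $L^r$, uniformly in $n$, for $1\le r\le\infty$. Also $\Pi W=I$, and $\mathbf d\Pi=\Pi d$ on $\operatorname{dom}d$.*

*b) The commutators of a smooth function with $W$ and $\Pi$ have norm $O(h)$. Those with $\mathbf d$ and $\boldsymbol\delta$ have norm $O(1)$.*

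*c) $\Pi\omega\rightharpoonup\omega$ for all $\omega\in\mathcal F$, and $R\omega\rightharpoonup\omega$ for smooth $\omega$.*

*Proof.* Define a smoothing operator $S$ as follows. Pull a form back to a tubular neighborhood of $\mathcal M$ by the nearest-point projection, convolve with a mollifier of radius $\varepsilon h$, and restrict to $\mathcal M$. Then $S$ commutes with $d$, and
$$|[RS\omega]_s|\le C_\varepsilon h^{-K}\int_{B(p_s,Ch)}|\omega| .\tag{A.1}$$
For smooth $\omega$, Cartan's formula for translations gives $S\omega-\omega=dT\omega+Td\omega$, with $|T\omega|(p)\le C\varepsilon h\sup_{B(p,Ch)}|\omega|$. Therefore
$$|[RSW\mathbf x-\mathbf x]_s|=a_s^{-1}\Big|\int_{\partial s}TW\mathbf x+\int_sTW\mathbf d\mathbf x\Big|\le C\varepsilon\max_{|p_t-p_s|\le Ch}|x_t| .$$
Fix $\varepsilon$ so that $\|RSW-I\|\le\frac12$ on every $\ell^r$, and set $\Pi=(RSW)^{-1}RS$. Together with (A.1) and the bound on $a_s\chi_s$, this proves a).

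The maps $W$, $RS$, $h\mathbf d$ and $h\boldsymbol\delta$ have kernels of range $Ch$ whose absolute values define uniformly bounded operators. Their commutators with a smooth function are thus $O(h)$. The identity $[U^{-1},f]=-U^{-1}[U,f]U^{-1}$ extends this to $\Pi$ and proves b).

For $Z=\Pi$ or $Z=R$, consider the smooth forms with $Z\omega\rightharpoonup\omega$. This space contains $1$. It is closed under $d$, because $WZd\omega=dWZ\omega$ is bounded and converges in distributions. It is closed under multiplication, because $\|WZ(f\omega)-fWZ\omega\|=O(h)$. Now (G) and density prove c). ∎

### A.2 Compensated Compactness

Let $\mathcal G$ and $P_{\rm H}$ be the Green operator and harmonic projection of the Riemannian Hodge Laplacian, and let $d^*$ be the Riemannian codifferential. For smooth $\omega$,
$$\omega=d(d^*\mathcal G\omega)+\big(P_{\rm H}\omega+d^*\mathcal G\,d\omega\big).\tag{A.2}$$
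The operators $d^*\mathcal G$ and $P_{\rm H}$ are compact on $L^2$. The projection $E=dd^*\mathcal G$ is bounded on $L^r$ for $1<r<\infty$ (Scott, 1995).

Call a sequence *$\mathbf d$-bounded* if $\|\mathbf x_n\|+\|\mathbf d\mathbf x_n\|$ is bounded.

**Lemma A.2 (Div–Curl).** *If $\mathbf x_n\rightharpoonup0$ is $\mathbf d$-bounded and $\|\mathbf y_n\|+\|\boldsymbol\delta\mathbf y_n\|$ is bounded, then $\langle\mathbf x_n,\mathbf y_n\rangle\to0$.*

*Proof.* Both $W\mathbf x_n$ and $dW\mathbf x_n$ tend weakly to zero. By (A.2), $W\mathbf x_n=d\gamma_n+\alpha_n$ with $\gamma_n,\alpha_n\to0$ in $L^2$. Applying $\Pi$ gives
$$\langle\mathbf x_n,\mathbf y_n\rangle=\langle\Pi\gamma_n,\boldsymbol\delta\mathbf y_n\rangle+\langle\Pi\alpha_n,\mathbf y_n\rangle\to0 .\qquad∎$$

A sequence is *equi-integrable* if $\sup_n\|\mathbf x_n1_{|\mathbf x_n|>t}\|\to0$ as $t\to\infty$. Equivalently, for each $\epsilon>0$ it lies within $\epsilon$ in $\ell^2$ of a sequence bounded in $\ell^4$. Operators uniformly bounded on $\ell^2$ and $\ell^4$ therefore preserve this property.

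**Lemma A.3 (No Concentration).** *Every sequence of finite energy is equi-integrable.*

*Proof.* It suffices to find an equi-integrable subsequence of any given subsequence. Pass to one along which the mass distribution of $|\mathbf x_n|$ converges weakly to a measure $\nu$. Choose $t_n\to\infty$ so slowly that $\mathbf b_n=\mathbf x_n1_{|\mathbf x_n|\le t_n}$ satisfies $\|\mathbf b_n\|^2\to\int t^2d\nu$. Then $\mathbf b_n$ is equi-integrable. The remainder $\mathbf c_n=\mathbf x_n-\mathbf b_n$ has support of mass at most $C/t_n^2$, so it tends to zero in $\ell^{3/2}$.

Put $\mathbf E=\Pi EW$. By (A.2), $(I-\mathbf E)\mathbf x_n=\Pi\alpha_n$ with $\{\alpha_n\}$ relatively compact in $L^2$. Approximating $\{\alpha_n\}$ by finitely many smooth forms shows that $\Pi\alpha_n$ is equi-integrable. Hence so is
$$(I-\mathbf E)\mathbf c_n=\Pi\alpha_n-(I-\mathbf E)\mathbf b_n .$$
This sequence tends to zero in $\ell^{3/2}$, and therefore also in $\ell^2$.

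The sequence $\mathbf E\mathbf c_n$ is bounded, is annihilated by $\mathbf d$, and tends to zero in $\ell^{3/2}$. Thus $\mathbf E\mathbf c_n\rightharpoonup0$, and Lemma A.2 yields
$$\|\mathbf c_n\|^2=\langle\mathbf c_n,\mathbf x_n\rangle=\langle\mathbf E\mathbf c_n,\mathbf x_n\rangle+o(1)\to0 .\qquad∎$$

## B. Proof of Theorem 4.2

We identify the limit of the simplicial Fourier basis, use it to construct $\xi_s$ and $\mu$, and then pass through the layers. Steps I–III are carried out in each order $k$.

### B.1 Step I: Limit of the Fourier Basis

Let $\mathbf u_{n,i}$ be an orthonormal eigenbasis of $\mathbf L_k$ with nondecreasing eigenvalues $\lambda_{n,i}$. Choose each vector to be of gradient, curl or harmonic type. Pass to a diagonal subsequence along which, for every $i$, the type is eventually constant and
$$\lambda_{n,i}\to\lambda_i\in[0,\infty],\qquad\mathbf u_{n,i}\rightharpoonup u_i,\qquad\Pi^*\mathbf u_{n,i}\to u_i^*\ \text{ weakly in }L^2 .$$
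Since $W$ and $\Pi^*$ are bounded,
$$\Big\|\sum c_iu_i\Big\|+\Big\|\sum c_iu_i^*\Big\|\le C\Big(\sum c_i^2\Big)^{1/2}.\tag{B.1}$$

Let $\mathcal I=\{i:\lambda_i<\infty\}$. If $\mathbf x_n\rightharpoonup\omega$ is $\mathbf d$-bounded, then $\omega\in\operatorname{dom}d$. Lemma A.2, applied to $\mathbf x_n-\Pi\omega$, gives
$$\langle\mathbf x_n,\mathbf u_{n,i}\rangle\to(\omega,u_i^*)\qquad(i\in\mathcal I).\tag{B.2}$$
In particular, $(u_i)_{i\in\mathcal I}$ and $(u_i^*)_{i\in\mathcal I}$ are biorthogonal.

**1. The $\lambda_i$ tend to infinity.** Suppose they are bounded. By (B.1), $u_i$ tends weakly to zero. The weak topology is metrizable on bounded sets, so we can choose $n(i)\uparrow\infty$ such that $\mathbf u_{n(i),i}\rightharpoonup0$ with finite energy. Lemma A.2 then gives $\|\mathbf u_{n(i),i}\|^2\to0$, a contradiction.

**2. The $u_i$ are complete.** Let $\omega$ be smooth, and let $\Lambda>0$ differ from every $\lambda_i$. Put
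$$\mathbf r_n=\Pi\omega-\sum_{\lambda_i<\Lambda}\langle\Pi\omega,\mathbf u_{n,i}\rangle\mathbf u_{n,i}.$$
For large $n$, this signal contains only frequencies above $\Lambda$. Its curl part has norm at most $\Lambda^{-1/2}\|\mathbf d\Pi\omega\|$. Its gradient part is $\mathbf d\mathbf q_n$ with $\|\mathbf q_n\|\le\Lambda^{-1/2}\|\Pi\omega\|$. For smooth $\varphi$ it follows that
$$|(W\mathbf r_n,\varphi)|\le C_\omega\Lambda^{-1/2}(\|\varphi\|+\|d^*\varphi\|).$$
Letting $n\to\infty$ and then $\Lambda\to\infty$ gives $\omega=\sum_{i\in\mathcal I}(\omega,u_i^*)u_i$. By (B.1), the series converges in $L^2$ and the identity extends to $\mathcal F_k$.

Thus $\mathcal I$ is infinite, so every $\lambda_i$ is finite. The inner product
$$\langle\omega,\eta\rangle_*=\sum_i(\omega,u_i^*)(\eta,u_i^*)$$
is equivalent to $(\cdot,\cdot)$ and has the $u_i$ as an orthonormal basis.

### B.2 Step II: The Vectors $\xi_s$

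Define $J_n\omega=\sum_i\langle\omega,u_i\rangle_*\mathbf u_{n,i}$, summing over the eigenbasis of the $n$th mesh. These maps are uniformly bounded. Checking on finite combinations of the $u_i$ and using density gives
$$\|J_n\omega\|\to\|\omega\|_*,\qquad J_n\omega\rightharpoonup\omega,\qquad\langle\Pi\eta,J_n\omega\rangle\to\langle\eta,\omega\rangle_* .\tag{B.3}$$

Suppose $\mathbf x_n\rightharpoonup\omega$ has finite energy. Its Fourier coefficients converge by (B.2), and those with index above $j$ have squared sum at most $C/\lambda_{n,j+1}$. Hence
$$\|\mathbf x_n-J_n\omega\|\to0 .\tag{B.4}$$

For smooth $f$, Lemma A.1b shows that $f\mathbf u_{n,i}$ has finite energy and $f\mathbf u_{n,i}\rightharpoonup fu_i$. By (B.4) and density,
$$\|fJ_n\omega-J_n(f\omega)\|\to0\qquad(\omega\in\mathcal F_k).\tag{B.5}$$

Let $\theta_\alpha$ be the restrictions to $\mathcal M$ of the standard basis $k$-forms of $\mathbb R^q$. Every smooth $k$-form equals $\sum_\alpha f_\alpha\theta_\alpha$, where $f_\alpha$ is its pointwise inner product with $\theta_\alpha$. Identifying vectors with covectors, define
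$$\xi_s=\sum_\alpha[J_n\theta_\alpha]_s\,\theta_\alpha(p_s).$$
Then $\omega^{[n]}=\sum_\alpha f_\alpha J_n\theta_\alpha$, so (B.5) gives
$$\|\omega^{[n]}-J_n\omega\|\to0\qquad\text{for smooth }\omega .\tag{B.6}$$
For $k=0$ we take $\xi_s=1$ instead. In that case (B.6) follows from (B.4) applied to $R\omega$.

### B.3 Step III: The Mesh Law

Uniformly in $n$, the signal $J_n\theta_\alpha$ is approximated by finite combinations of the $\mathbf u_{n,i}$. By Lemma A.3, $(|\xi_s|)_s$ is therefore equi-integrable.

Place mass $m_s$ at $(p_s,\xi_s)$, and symmetrize in $\xi$ if $k\ge1$. Along a further subsequence, these measures converge against all continuous functions of at most quadratic growth. The $p$-marginal of the limit is at most $C\,dp$. Let $\mu_k$ be the limit with the set $\xi=0$ removed. Odd test functions vanish on that set, so i) holds.

By (B.3) and (B.6), $(A_k\omega,\omega)=\|\omega\|_*^2$ for smooth $\omega$. Localizing shows that $A_k$ is bounded and uniformly positive definite. Thus $\mu$ is a mesh law, and $\langle\cdot,\cdot\rangle_*=\langle\cdot,\cdot\rangle_\mu$ on forms.

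Test functions are dense in $\mathcal Z$. By i) and the triangle inequality, $\mathbf x_n\to X$ holds exactly when, for every $\epsilon>0$, some test function satisfies
$$\|X-\Psi\|_\mu\le\epsilon,\qquad\limsup_n\|\mathbf x_n-\Psi^{[n]}\|\le\epsilon .\tag{B.7}$$
Consequently this convergence respects linear combinations and inner products. It also respects activations, since $\sigma$ is Lipschitz and $\sigma(\Psi^{[n]})=(\sigma\circ\Psi)^{[n]}$.

By (B.6) and (B.7), $J_n\omega\to\omega$ for all $\omega\in\mathcal F$. So $\mathbf x_n\to\omega$ is equivalent to $\|\mathbf x_n-J_n\omega\|\to0$. Part ii) now follows from (B.3) and (B.4).

### B.4 Step IV: Filters and Networks

**1. Derivatives.** Suppose $\mathbf x_n\to\omega\in\mathcal F$ and the frequencies of $\mathbf x_n$ are uniformly bounded. Then $\mathbf d\mathbf x_n$ and $\boldsymbol\delta\mathbf x_n$ also have bounded frequencies and finite energy. Since $\mathbf d\mathbf x_n\rightharpoonup d\omega$, part ii) gives $\mathbf d\mathbf x_n\to d\omega$.

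If $\boldsymbol\delta\mathbf x_n\rightharpoonup\zeta$ along a subsequence, then (B.3) and (B.4) give, for every $\eta\in\operatorname{dom}d$,
$$\langle\eta,\zeta\rangle_\mu=\lim\langle\Pi\eta,\boldsymbol\delta\mathbf x_n\rangle=\lim\langle\Pi d\eta,\mathbf x_n\rangle=\langle d\eta,\omega\rangle_\mu .$$
Hence $\omega\in\operatorname{dom}\delta$ and $\boldsymbol\delta\mathbf x_n\to\delta\omega$.

Applying this twice to $\mathbf u_{n,i}$ shows that $\Delta u_i=\lambda_iu_i$. The form $u_i$ has the type of $\mathbf u_{n,i}$ if $\lambda_i>0$, and is harmonic otherwise. The $u_i$ are complete, which proves the spectral claims in iii). Continuity of the responses, with $g_{k,\mathrm G}(0)=g_{k,\mathrm C}(0)$, gives $\mathbf H\mathbf u_{n,i}\to Hu_i$.

**2. Low-pass filters.** Under the hypothesis of iii), approximating $u_i$ by smooth forms gives $\langle\mathbf x_n,\mathbf u_{n,i}\rangle\to\langle X,u_i\rangle_\mu$. On frequencies above $\Lambda$, the norms of $\mathbf H$ and $H$ are at most
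$$C\max_k\sup_{\lambda>\Lambda}\big(|g_{k,\mathrm G}|+|g_{k,\mathrm C}|+\sqrt\lambda\,|g_{k,\mathrm d}|+\sqrt\lambda\,|g_{k,\mathrm u}|\big).$$
This tends to zero as $\Lambda\to\infty$, and the finitely many lower frequencies converge by part 1. This proves iii).

**3. Networks.** By (B.2), the Fourier coefficients of $R\omega$ converge to those of $\omega$. The argument of part 2 therefore gives $\mathbf x^0\to X^0$. Skip connections, low-pass filters and activations all preserve convergence, so iv) follows by induction on the layers. ∎

## C. Transferability Analysis

### C.1 Two Lemmas

**Lemma C.1.** *Let $\mu$ be the limit of a mesh sequence. Let $\mathcal A$ be the algebra of operators on $\mathcal F$ generated by the low-pass filters and the multiplications by smooth functions. Only scalars commute with $\mathcal A$, and its norm closure contains every compact operator.*

*Proof.* Let a bounded operator $Q$ on the complexification commute with $\mathcal A$. It commutes with the heat filter of each single order, so it preserves orders. It also commutes with $de^{-t\Delta}$. Letting $t\to0$ and using that $d$ is closed gives $dQ=Qd$ on $\operatorname{dom}d$.

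Hence $Q1$ is a constant $c$, because $\mathcal M$ is connected. By (G), $Q\omega=c\omega$ for all smooth forms, so $Q=cI$.

The algebra is closed under adjoints and contains the compact operator $e^{-\Delta}$. An irreducible $C^*$-algebra of operators that contains a nonzero compact operator contains all of them (Murphy, 1990, Theorem 2.4.9). Taking real parts completes the proof. ∎

**Lemma C.2.** *Let $k\ge1$. If $\langle\tanh\zeta,\eta\rangle_\mu=\langle\tanh\zeta,\eta\rangle_{\mu'}$ for all smooth $k$-forms $\zeta,\eta$, then $\mu_k=\mu_k'$.*

*Proof.* Fix a smooth function $f\ge0$ and a constant $k$-form $w$ on $\mathbb R^q$. Let $\nu$ be the image of $f\mu_k$ under $|w(\xi)|$, restricted to $(0,\infty)$, and define $\nu'$ likewise. Take $\zeta=tw$ and $\eta=fw$, and differentiate in $t$. This shows that
$$D(t)=\int x^2\operatorname{sech}^2(tx)\,\nu(dx)$$
is the same for $\nu$ and $\nu'$. By Fubini's theorem, for real $y$,
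$$\int_0^\infty t^{iy}D(t)\,dt=M(y)\int x^{-iy}\,x\,\nu(dx),\qquad M(y)=\int_0^\infty t^{iy}\operatorname{sech}^2t\,dt .$$
The function $M$ is analytic with $M(0)=1$, so its zeros are isolated. The finite measures $x\nu$ and $x\nu'$ thus have the same Fourier transform in the variable $\log x$. Hence $\nu=\nu'$.

It follows that $\int f\,(1-\cos w(\xi))\,d(\mu_k-\mu_k')=0$ for every $w$. The $\xi$-marginal of $f(\mu_k-\mu_k')$ in $\Lambda_k\mathbb R^q$ is symmetric, so its Fourier transform is constant. It is therefore supported at $\xi=0$, where it has no mass, and so it vanishes. Since $f$ was arbitrary, $\mu_k=\mu_k'$. ∎

### C.2 Proof of Theorem 5.1

**Part i).** If the activations are nonlinear only on nodes, all limiting features lie in $\mathcal F$. On $\mathcal F$ the filters depend only on $A$, which proves sufficiency.

Conversely, suppose the linear networks $e^{-t\Delta}He^{-t\Delta}$ transfer. Letting $t\to0$ shows that each low-pass filter is the same operator on $\mathcal F$ for both laws. The adjoint of such a filter is another low-pass filter, with responses independent of the law. So the adjoints for the two inner products coincide.

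Put $Q=A^{-1}A'$, so that $\langle\omega,\eta\rangle_{\mu'}=\langle Q\omega,\eta\rangle_\mu$. Equality of the adjoints says that $Q$ commutes with all low-pass filters. It also commutes with multiplications. By Lemma C.1 it is a scalar, and $\int A_0=\int A_0'=\operatorname{vol}\mathcal M$ forces $Q=I$.

**Part ii).** Sufficiency follows from Theorem 4.2. Suppose all one-layer $\tanh$ networks transfer. Since $\epsilon^{-1}\tanh(\epsilon X)\to X$ in $\mathcal Z$, the linear networks used above transfer, so $A=A'$. In particular $\mu_0=\mu_0'$.

Now take the networks $e^{-t\Delta}P\tanh(e^{-t\Delta}\zeta)$ and let $t\to0$. This gives $P\tanh\zeta=P'\tanh\zeta$. Pairing with smooth forms and applying Lemma C.2 gives $\mu=\mu'$. ∎

### C.3 Proof of Theorem 5.2

The network will compute a number that distinguishes the two laws, send it to every simplex, and use it to choose between $G$ and $G'$.

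Consider a pair of continuous maps, one on tuples of features in $\mathcal Z$ and one on tuples in $\mathcal Z'$. Call the pair *realizable* if, on any compact sets, both maps are approximated arbitrarily well by one alternating composition of filter matrices and $\tanh$ layers. Finitely many fixed smooth auxiliary inputs are allowed.

The maps $\epsilon^{-1}\tanh(\epsilon X)$ converge to the identity uniformly on compact sets. They can carry features through layers and separate consecutive filters. Realizable pairs therefore include the filters, and are closed under composition, concatenation and uniform limits on compact sets.

**1. Odd pointwise maps.** Let $\Gamma:\mathbb R^j\to\mathbb R$ be continuous, odd and of at most linear growth. We claim that $X\mapsto\Gamma\circ X$, which is continuous on $L^2$, is realizable.

First apply the approximate identity, which confines the values to a cube. All odd Taylor coefficients of $\tanh$ are nonzero. Differentiating in a scale parameter shows that the closed span of the functions $\tanh(w\cdot x)$ on the cube contains all odd powers of $w\cdot x$. These span the odd polynomials, which approximate $\Gamma$ uniformly there.

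**2. Multiplication.** Suppose the order-$k$ features $X$, $\theta_\alpha$ and $c\,\theta_\alpha$ are available, where $c$ is a bounded $\mathbb R^r$-valued function on $\mathcal M$. For bounded continuous $F:\mathbb R^r\to\mathbb R$, part 1 applies to
$$\Gamma_\epsilon\big((t_\alpha),(z_\alpha),x\big)=F\Big(\frac{\sum_\alpha t_\alpha z_\alpha}{\epsilon+\sum_\alpha t_\alpha^2}\Big)\,x .$$
Since $\sum_\alpha\theta_\alpha(\xi)^2=|\xi|^2$, the result is $F\big(c|\xi|^2/(\epsilon+|\xi|^2)\big)X$. By dominated convergence, this tends to $F(c)X$ as $\epsilon\to0$, uniformly for uniformly bounded $c$ and for $X$ in a compact set.

In particular, multiplication by a smooth function $f$ is realizable, with the forms $\theta_\alpha$ and $f\theta_\alpha$ as auxiliary inputs.

**3. Global numbers.** Because $A=A'$, the algebra $\mathcal A$ is the same for both laws. By part 2, $Ue^{-t\Delta}P$ is realizable for each $U\in\mathcal A$. By Lemma C.1 and the limit $t\to0$, so is $UP$ for each compact $U$. Taking $U$ of rank one shows that
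$$X\mapsto\langle X,\eta\rangle_\mu\,\theta,\qquad X\mapsto\langle X,\eta\rangle_{\mu'}\,\theta$$
is a realizable pair, for forms $\eta,\theta$ of any orders.

**4. Assembly.** Let $c(\omega)\in\mathbb R^r$ list the first $r$ coefficients of $\omega$ in an orthonormal basis of $\mathcal F$. The corresponding projections converge to the identity uniformly on $\mathcal K$. By continuity and compactness, there are $r$, finitely many smooth forms $\varphi_j$ of pure order, and bounded continuous functions $F_j,F_j'$ such that, on $\mathcal K$,
$$\Big\|G(\omega)-\sum_jF_j(c(\omega))\varphi_j\Big\|<\frac\epsilon2,\qquad\Big\|G'(\omega)-\sum_jF_j'(c(\omega))\varphi_j\Big\|<\frac\epsilon2 .\tag{C.1}$$

Since $\mu_0=\mu_0'$, the laws differ in some order $k\ge1$. Lemma C.2 gives smooth $\zeta,\eta$ with
$$\gamma:=\langle\tanh\zeta,\eta\rangle_\mu\ne\langle\tanh\zeta,\eta\rangle_{\mu'}=:\gamma' .$$
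Choose bounded continuous $\widehat F_j$ with $\widehat F_j(c,\gamma)=F_j(c)$ and $\widehat F_j(c,\gamma')=F_j'(c)$.

Apply part 3 to $\omega$ and $\tanh\zeta$. In every order, this produces $(c(\omega),\gamma)\,\theta_\alpha$ for the first law and $(c(\omega),\gamma')\,\theta_\alpha$ for the second. Part 2, with $\widehat F_j$ and $X=\varphi_j$, then realizes both sums in (C.1).

Finally, put $e^{-t\Delta}$ at the input and $e^{-t\Delta}P$ at the output, so that the network has the form (2). For small $t$ these filters are close to the identity on the compact sets of inputs and targets. This proves the theorem. ∎

## D. Proof of Theorem 6.1

**Part i).** We show that each operation maps signals converging to forms to a signal converging to a form, with a limit determined by $A$. This holds for $\mathbf H^0R\omega$, filters and node activations by Theorem 4.2.

Let $\mathbf g_n\to g$, $\mathbf x_n\to\omega$ and $\mathbf y_n\to\eta$. Truncating the values of smooth forms gives test functions $\Psi,\Psi'$ within $\epsilon$ of $\omega,\eta$ that are bounded by a multiple of $\min(1,|\xi|)$.

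*Gates.* Replacing $\mathbf x_n$ by $\Psi^{[n]}$ changes the output by at most $\epsilon+o(1)$. Choose a smooth $f$ within $\epsilon/(1+\|\Psi\|_\infty)$ of $\tanh g$. Replacing $\tanh\mathbf g_n$ by $f^{[n]}$ costs at most $C\epsilon+o(1)$ and leaves $(f\Psi)^{[n]}+O(h)$. By (B.7),
$$\operatorname{gate}(\mathbf g_n,\mathbf x_n)\to(\tanh g)\,\omega .$$

*Pairings.* Put $e(X,Y)=A_0^{-1}\int XY\,d\mu_{k,p}$. The signals $\mathbf e_n=\mathbf e(\Psi^{[n]},\Psi'^{[n]})$ are uniformly bounded. For smooth $f$,
$$\langle\mathbf e_n,f^{[n]}\rangle=\langle(f\Psi)^{[n]},\Psi'^{[n]}\rangle+O(h)\to\langle e(\Psi,\Psi'),f\rangle_\mu .$$
Theorem 4.2iii then gives $e^{-t\mathbf L_0}\mathbf e_n\to e^{-t\Delta_0}e(\Psi,\Psi')$.

To remove the truncation, note that $\|\mathbf e(\mathbf x,\mathbf y)\|_1\le\|\mathbf x\|\|\mathbf y\|$, and likewise for $e$. Both node heat semigroups are symmetric Markov semigroups, so they contract the $1$-norm. Also $|\tanh a-\tanh b|^2\le2|a-b|$. The truncation therefore changes the discrete and continuum outputs by at most $C\sqrt\epsilon+o(1)$. By (B.7),
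$$\operatorname{pair}(\mathbf x_n,\mathbf y_n)\to\tanh\Big(e^{-t\Delta_0}\,\frac{A_k\omega\cdot\eta}{A_0}\Big),$$
which depends only on $A$. Linear networks are gated networks, so the stated equivalence follows from Theorem 5.1i.

**Part ii).** A smooth function $f$ equals $B\tanh g$ for a constant $B$ and a smooth $g$. A gate with an auxiliary input therefore multiplies by $f$. By Lemma C.1, gated networks approximate every compact operator on $\mathcal F$.

In particular, they approximate the map that sends $\omega$ to the coefficients $c(\omega)$ of (C.1), stored as constant node signals. Choose $B>\max_j\sup|F_j|$. An ordinary $\tanh$ network on nodes, with the auxiliary input $1$ as bias, approximates $\operatorname{artanh}(F_j(c)/B)$. Gating $B\varphi_j$ by this signal and summing over $j$ approximates the first sum in (C.1).

Each limiting operation is continuous on $\mathcal F$, so these approximations compose uniformly on compact sets. We finish by taking $H^0=e^{-t\Delta}$ with $t$ small. ∎

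## E. Proof of Theorem 7.1

**Part i).** The sample of a constant form is harmonic. It is annihilated by $\mathbf d$ by Stokes' theorem. It is annihilated by $\boldsymbol\delta$ because opposite edges at a node, and the two triangles at an edge, make cancelling contributions.

Take any convergent subsequence. By Theorem 4.2ii, $\|R\omega-\omega^{[n]}\|\to0$ for constant $\omega$. Hence $\sum_sm_s|\xi_s-\hat s|^2\to0$, where $\hat s$ is the unit $k$-vector of $s$. Replacing $\xi_s$ by $\hat s$ changes each $\Psi^{[n]}$ by $o(1)$, by continuity and equi-integrability.

An edge in the $j$th direction has mass $(1+o(1))|e_j|^2\cot\beta_j/n^2$. There is one such edge per area $(1+o(1))\,2|T|/n^2$. This gives the stated $\mu_1$. The nodes and triangles give $A_0=A_2=1$, with $\mu_2$ carried by the unit bivectors. The cotangent identity $\sum_j\cot\beta_j\,e_je_j^\top=2|T|\,I$ gives $A_1=I$. All subsequential limits agree, so the whole sequence converges.

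**Part ii).** Harmonic flows on the flat torus are constant. For such an input, every limiting feature is independent of $p$. Its projection onto $\mathcal F$ is then harmonic, so the couplings between orders vanish.

Let $X_j^l$ be the vector of edge features at $\xi=\tau_j$. Let $C^l$ and $V^l$ be the matrices of skip coefficients and harmonic responses on edges. The limiting network is
$$X^0_j=V^0\omega(\tau_j),\qquad X_j^l=\sigma\Big(C^lX_j^{l-1}+V^l\sum_iw_i(\tau_i\cdot\tau_j)X_i^{l-1}\Big),$$
$$\phi_T(\omega)(\tau)=V^{L+1}\sum_iw_i(\tau_i\cdot\tau)X_i^L .\tag{E.1}$$

These formulas extend continuously to right triangles with legs $\tau_1\perp\tau_2$, where $(w_1,w_2,w_3)=(1,1,0)$. There the recursion for $j=1$ involves only $X_1$. Thus $\phi_T(\omega)(\tau_1)=F(\omega(\tau_1))$, for a continuous odd map $F$ that does not depend on $T$.

Suppose $\phi_T=\phi$ for all acute $T$. By continuity this holds for right triangles, whose leg $\tau_1$ can be any unit vector. So $\phi(\omega)(\tau)=F(\omega(\tau))$ for every unit $\tau$. The left side is linear in $\tau$, which gives
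$$F(a\cos t+b\sin t)=F(a)\cos t+F(b)\sin t$$
for all feature vectors $a,b$ and all $t$. Taking $b=0$ shows that $F$ is homogeneous. Taking $t=\pi/4$ then shows that it is additive. Hence $F$ and $\phi$ are linear.

**Part iii).** By ii), there is an input $\omega$ for which $T\mapsto\phi_T(\omega)$ is not constant. By (E.1), this map is real analytic on the connected open set of positively oriented acute triangles. The function $\phi_T(\omega)-\phi_{T'}(\omega)$ is therefore analytic and not identically zero, so it vanishes only on a null set of pairs. ∎
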